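\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem*{theorem*}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Tsc}{T_{\mathrm{SC}}}
\newcommand{\Tss}{T_{\mathrm{SS}}}
\newcommand{\Topt}{T_{\mathrm{OPT}}}

\begin{document}

\title{Asymptotically Tight Bounds on the Minimum Latency of Secure Coded Computing\\ under Shifted Exponential Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Master multiplies a confidential matrix by a vector with the help of $n$ workers. Any $k$ workers must suffice, any $z$ must learn nothing, and each stores a share $k-z$ times smaller than the matrix. The workers have independent, identically distributed shifted exponential service times, proportional to the number of rows processed. Decoding time is not counted. In this model, Bitar, Parag and El Rouayheb bounded the mean waiting time of Staircase codes and left open the problem of minimizing latency over all codes. We give explicit upper and lower bounds on the infimum of the mean waiting time over all codes, linear or not, and all matrix sizes. We determine it up to a factor that tends to one as $k-z\to\infty$, uniformly in the other parameters. For Staircase codes, we prove that the mean is at least $\kappa_{k-z}$ times the known upper bound, where $\kappa_r\ge\max\{1/2,\,1-\sqrt{2/(\pi r)}\}$ is explicit. It is the best constant valid for all $z\ge0$. At every fixed rate, Staircase codes are therefore slower than the optimum by a factor that we compute in the limit of many workers. At rate $1/2$, with fixed $z$ and unit delay parameters, about $47\%$ of their waiting time can be removed. For $z\ge1$ they lose at most a factor $7+3\ln\frac{n-z}{k-z}$, and logarithmic growth does occur.
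\end{abstract}

\section{Introduction}

In secure coded computing, a Master owns a private matrix $A$ and hires $n$ workers to compute a product $A\x$. The workers are not trusted, so they receive secret shares of $A$. Some of them may be slow, so the shares are redundant. The quantity of interest is the time that the Master waits before it can decode.

With classical secret sharing \cite{Shamir,MS}, the Master waits for $k$ complete answers. With Staircase codes \cite{BR}, it may instead use equal parts of the answers of any $d\ge k$ workers. Bitar, Parag and El Rouayheb \cite{BPR} analyzed this scheme under shifted exponential delays. Their main theorem gives an upper and a lower bound on its mean waiting time.

Two questions remain. First, the two bounds stay a constant factor apart when $n$ grows at a fixed rate $k/n$. Second, they concern a single family of codes, and \cite{BPR} lists the minimization of latency over all codes as an open problem. The following example shows where Staircase codes lose time.

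\begin{example}
Take $n=3$, $k=2$, and require privacy against any single worker. Split $A$, a matrix over $\F_5$, into row blocks $A_1,A_2,A_3$. With independent uniform keys $R_1,R_2,R_3$, form the shares
\[
\begin{array}{c|c|c}
S_1&S_2&S_3\\ \hline
R_1&R_1+A_1&R_1+A_3\\
R_2&R_2+A_2&R_2+2A_2\\
R_3&R_3+A_3&R_3+2A_1
\end{array}
\]
Each share is independent of $A$, and any two determine $A$. Suppose that the workers process their shares from the top and need $2$, $3$ and $6$ seconds to finish. After $2$ seconds they have returned three, two and one blocks, which determine $A\x$. A Staircase code needs two whole answers or three half answers, and both options take $3$ seconds.
\end{example}

The gain comes from using answers of unequal lengths. This paper determines how large it is on average.

\subsection{Contributions}

We work in the model of \cite{BPR}, recalled in Section~\ref{sec:model}. In an $(n,k,z)$ system, any $k$ of the $n$ workers suffice and up to $z$ may collude. All the schemes that we compare have the same storage per worker.

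\begin{enumerate}
\item \emph{Bounds over all codes:} We bound from both sides the infimum of the mean waiting time over all schemes and matrix sizes (Theorem~\ref{thm:opt}). Its ratio to an explicit expression in harmonic numbers lies between $1-3/\Delta$ and $1+3/\sqrt{\Delta}$, where $\Delta=\min\{k-z,n-k\}$. The ratio tends to one whenever $k-z\to\infty$.

\item \emph{A matching lower bound for Staircase codes:} We show that their mean waiting time is at least $\kappa_{k-z}$ times the upper bound of \cite{BPR} (Theorem~\ref{thm:sc}). That upper bound is thus always within a factor two of the mean, and it is asymptotically exact as $k-z\to\infty$. The constant is optimal for $z=0$. For every fixed $z$, its distance from one is asymptotically optimal.

\item \emph{The loss of Staircase codes:} At every fixed rate we compute the limiting ratio of their mean waiting time to the optimum, and show that it exceeds one (Theorem~\ref{thm:gap}). For $z\ge1$ the ratio is at most $7+3\ln\frac{n-z}{k-z}$, and the logarithm is necessary.
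\end{enumerate}

\subsection{Related work}

Lee et al.\ \cite{Lee} analyzed coded matrix multiplication under shifted exponential delays. Without privacy, the partial work of slow workers has been exploited with MDS codes \cite{Kiani}, rateless codes \cite{Mallick} and universally decodable matrices \cite{RTV}. Private schemes with several sub-tasks per worker exist for products of two private matrices \cite{HGG} and for edge computing \cite{Schlegel}, under other storage and delay models. Huang et al.\ \cite{HLKB} proved the lower bound on download cost that Staircase codes attain.

Apart from \cite{BPR}, the nearest work is the PRAC scheme of Bitar et al.\ \cite{PRAC}. It sends Fountain coded packets adaptively, masks each round with $z$ fresh keys, and does not limit the number of packets per worker. Its authors show that the $(z+1)$st fastest worker limits every private scheme. They approximate the completion time by the data size divided by the total speed of all but the $z$ fastest workers, and they compare this with Staircase codes. Their approximation substitutes mean service times and has no error bound. The random variable $\Topt$ studied below is the analogue of their expression under a storage limit.

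The fact that $\Topt$ is the optimal waiting time (Proposition~\ref{prop:red}) follows from known ideas. We combine the entropy argument of \cite{HLKB}, the masking of \cite{PRAC}, and linearized Reed--Solomon codes \cite{MP} as used by Mart\'inez-Pe\~nas and Kschischang \cite{MPK}. Our contribution is the analysis of the means. It uses R\'enyi's representation of order statistics \cite{Renyi}, as \cite{BPR} does, together with a comparison with the gamma process. See \cite{BDHP} for earlier comparisons of weighted sums of gamma variables.

\subsection{Organization}

Section~\ref{sec:model} gives the model and Section~\ref{sec:results} states the results. Section~\ref{sec:codes} identifies the optimal waiting time. Sections~\ref{sec:opt} and~\ref{sec:sc} bound the mean waiting time over all codes and for Staircase codes. Section~\ref{sec:gap} compares the two, and Section~\ref{sec:conc} concludes. The Appendix evaluates $\kappa_r$.

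\section{System Model}\label{sec:model}

Throughout, $0\le z<k<n$, where $z=0$ means that no privacy is required. We write
\[
r=k-z,\qquad N=n-z,\qquad \Delta=\min\{k-z,\,n-k\}.
\]

\subsection{General scheme}

The matrix $A$ is uniform on $\F_q^{m\times\ell}$, and $r$ divides $m$. An $(n,k,z)$ \emph{scheme} is a randomized encoding, not necessarily linear, of $A$ into shares $S_1,\dots,S_n\in\F_q^{(m/r)\times\ell}$. Any $k$ shares must determine $A$, and any $z$ shares must be jointly independent of $A$.

Worker $i$ receives a public vector $\x\in\F_q^\ell$. It returns the entries of $S_i\x$ in order, in batches called sub-tasks. The \emph{waiting time} is the first time at which the answers are long enough for $A\x$ to be a function of $\x$ and the received entries. In particular, the decoder does not use $A$ or the keys. Encoding and decoding times are not counted.

\subsection{Delay model}

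Let $X_i$ be the time that worker $i$ would need for $m$ rows. The $X_i$ are independent of each other and of the data and keys. Each $X_i-c$ is exponential with rate $\lambda$, where $c\ge0$ and $\lambda>0$. Time is proportional to the number of rows. By time $t$, worker $i$ has therefore returned at most $m\min\{t/X_i,1/r\}$ entries.

Let $X_{(1)}\le\dots\le X_{(n)}$ be the order statistics. By R\'enyi's theorem \cite{Renyi}, we may write, jointly in $d$,
\begin{equation}\label{eq:renyi}
X_{(d)}=c+\sum_{j=1}^d a_jE_j,\qquad a_j=\frac1{\lambda(n-j+1)},
\end{equation}
where the $E_j$ are independent exponentials of mean one. With $H_n=\sum_{i=1}^n1/i$ and $H_0=0$, put
\[
\mu_d=c+\frac{H_n-H_{n-d}}{\lambda},\qquad 0\le d\le n.
\]
Thus $\mu_d=\E[X_{(d)}]$ for $d\ge1$. The waiting times of classical secret sharing and of Staircase codes are \cite{BPR}
\[
\Tss=\frac{X_{(k)}}{r},\qquad \Tsc=\min_{k\le d\le n}\frac{X_{(d)}}{d-z}.
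\]

\subsection{The optimal waiting time}

For $0<\xi_{z+1}\le\dots\le\xi_n$ and $s\ge0$, let
\[
G_\xi(s)=\sum_{i=z+1}^n\min\Big\{\frac{s}{\xi_i},1\Big\}
=\min_{z\le p\le n}\Big\{p-z+s\sum_{i=p+1}^n\frac1{\xi_i}\Big\}.
\]
This function is concave and increases strictly from $0$ to $N$ on $[0,\xi_n]$. Its inverse is the convex increasing function
\begin{equation}\label{eq:Theta}
\Theta_\xi(u)=\max_{z\le p<n}\frac{u+z-p}{\sum_{i=p+1}^n1/\xi_i},\qquad 0\le u\le N.
\end{equation}
We write $G,\Theta$ for the random functions obtained with $\xi_i=X_{(i)}$, and $G_\mu,\theta$ for the deterministic ones obtained with $\xi_i=\mu_i$. Define
\[
\Topt=\Theta(r)/r.
\]

\begin{proposition}\label{prop:red}
For every realization of the delays, every $(n,k,z)$ scheme has waiting time at least $\Topt$.

Conversely, let $b\ge1$ be an integer and let $m$ be a multiple of $m_0=rbN\lceil\log_q\max\{n,b+1\}\rceil$. There is an explicit linear $(n,k,z)$ scheme with $b$ sub-tasks per worker whose waiting time is at most $\big(1+\frac{n-k+1}{b}\big)\Topt$ for every realization.
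\end{proposition}

Hence $\E[\Topt]$ is the infimum of the mean waiting time over all schemes and all $m$.

\section{Our Results}\label{sec:results}

The upper bound of \cite[Theorem~1]{BPR} is $\E[\Tsc]\le U$, where
\[
U=\min_{k\le d\le n}\frac{\mu_d}{d-z}.
\]
Our first theorem shows that, over all codes, the role of $U$ is played by
\[
V=\frac{\theta(r)}{r}=\frac1{k-z}\,\max_{z\le p<k}\frac{k-p}{\sum_{i=p+1}^{n}1/\mu_i}.
\]

\begin{theorem}[Bounds on the minimum mean waiting time]\label{thm:opt}
For every $(n,k,z)$ system and every real $h\in(0,\Delta]$,
\begin{equation}\label{eq:ub}
\E[\Topt]\le\frac{\theta(r+h)+(1+1/h)\,\theta(r-h)}{2r},
\end{equation}
and
\begin{equation}\label{eq:lb}
\E[\Topt]\ge L\triangleq\frac1{k-z}\,\max_{z\le p<k}\frac{k-p}{\sum_{i=p}^{n-1}1/\mu_i},
\end{equation}
where $1/\mu_0=\infty$ if $c=0$. Consequently,
\begin{equation}\label{eq:rel}
\Big(1-\frac3\Delta\Big)V\le\E[\Topt]\le\Big(1+\frac3{\sqrt\Delta}\Big)V.
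\end{equation}
Moreover, $\E[\Topt]/V\to1$ along every sequence of parameters $(n,k,z,\lambda,c)$ with $k-z\to\infty$.
\end{theorem}

To compare Staircase codes with this optimum, we need a lower bound on $\E[\Tsc]$ that matches $U$. With $0^0=1$, define
\begin{equation}\label{eq:kappa}
\kappa_r=\sum_{j=0}^{r-1}\frac{j^j}{j!}\int_0^1(1-t)\,t^je^{-jt}\,dt.
\end{equation}
For instance, $\kappa_1=1/2$ and $\kappa_2=3/e-1/2$.

\begin{theorem}[Matching lower bound for Staircase codes]\label{thm:sc}
For every $(n,k,z)$ system,
\begin{equation}\label{eq:sc}
\kappa_{r}\,U\le\E[\Tsc]\le U,\qquad\text{and}\qquad
\kappa_r\ge\max\Big\{\frac12,\,1-\sqrt{\frac2{\pi r}}\Big\}.
\end{equation}
If $c=0$ and $k,z$ are fixed, then
\begin{equation}\label{eq:sharp}
\limsup_{n\to\infty}\frac{\E[\Tsc]}U\le\frac kr\,\kappa_k.
\end{equation}
The right side of \eqref{eq:sharp} equals $\kappa_r$ for $z=0$. For any fixed $z$, it is $1-(1+o(1))\sqrt{2/(\pi r)}$ as $r\to\infty$.
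\end{theorem}

The last theorem treats the two regimes simulated in \cite{BPR}, fixed rate and fixed $n-k$, and also bounds the worst case. Let $\phi(v)=c-\lambda^{-1}\ln(1-v)$.

\begin{theorem}[Staircase codes versus the optimum]\label{thm:gap}
\leavevmode
\begin{enumerate}
\item Fix $\lambda$ and $c$. Let $n\to\infty$ with $k/n\to\rho$ and $z/n\to\zeta$, where $0\le\zeta<\rho<1$. Then
\[
n\E[\Tsc]\to\tau_{\mathrm{SC}}=\min_{\rho\le v<1}\frac{\phi(v)}{v-\zeta},\qquad
n\E[\Topt]\to\tau_{\mathrm{OPT}}=\frac{s_*}{\rho-\zeta},
\]
where $s_*$ is the unique solution of
\begin{equation}\label{eq:sstar}
\int_\zeta^1\min\{s_*/\phi(v),1\}\,dv=\rho-\zeta.
\end{equation}
In all cases $\tau_{\mathrm{OPT}}<\tau_{\mathrm{SC}}$. If $c=\zeta=0$, then $\tau_{\mathrm{SC}}/\tau_{\mathrm{OPT}}\sim\ln(1/\rho)$ as $\rho\to0$.
\item If $n-k$ is fixed and $k-z\to\infty$, then $\E[\Tss]/\E[\Topt]$ and $\E[\Tsc]/\E[\Topt]$ tend to one.
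\item For every system with $z\ge1$,
\[
\E[\Tsc]\le\Big(7+3\ln\frac{n-z}{k-z}\Big)\E[\Topt].
\]
\end{enumerate}
\end{theorem}

Table~\ref{tab:lim} evaluates the limits. For $\lambda=c=1$ and rate $1/2$, Staircase codes save about $7\%$ over classical codes. About $47\%$ of the remaining time can still be saved with the same storage and privacy.

\begin{table}[h]
\centering
\caption{Limits of $n$ times the mean waiting time, rounded, for $\lambda=1$ and fixed $z$.}
\label{tab:lim}
\begin{tabular}{c|c|c|c|c|c}
$c$&$k/n$&Classical&Staircase&Optimum&Savings over Staircase\\ \hline
$0$&$1/2$&$1.386$&$1.386$&$0.535$&$61\%$\\
$0$&$1/4$&$1.151$&$1.151$&$0.342$&$70\%$\\
$1$&$1/2$&$3.386$&$3.146$&$1.677$&$47\%$\\
$1$&$1/4$&$5.151$&$3.146$&$1.677$&$47\%$
\end{tabular}
\end{table}

\section{Codes Approaching the Optimal Waiting Time}\label{sec:codes}

This section proves Proposition~\ref{prop:red}.

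\subsection{Converse}

Fix the delays and a vector $\x\ne0$, so that $A\x$ is uniform on $\F_q^m$. Suppose that the Master can decode at time $t$. Let $Y$ be the entries received from the $z$ fastest workers, and $Y'$ those received from the others. By privacy, $Y$ is independent of $A\x$. With entropies in base $q$,
\[
m=H(A\x\mid Y)\le H(Y')\le m\sum_{i=z+1}^n\min\Big\{\frac t{X_{(i)}},\frac1r\Big\}=\frac mr\,G(rt).
\]
Hence $G(rt)\ge r$, that is, $t\ge\Topt$.

\subsection{Construction}

We use the following property of linearized Reed--Solomon codes.

\begin{theorem*}[{\cite[Proposition~1 and Corollary~1]{MPK}}]
Let $Q>b$ be a prime power, $\mathbb K=\F_{Q^N}$ and $K\le bN$. There is an explicit $\mathbb K$-linear map $\mathbf a\mapsto(\mathbf v_1,\dots,\mathbf v_b)$ from $\mathbb K^K$ to $(\mathbb K^N)^b$ with the following property. If $B_1,\dots,B_b$ are matrices over $\F_Q$ with $N$ rows and $\sum_j\operatorname{rank}B_j\ge K$, then $\mathbf v_1B_1,\dots,\mathbf v_bB_b$ determine $\mathbf a$.
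\end{theorem*}

Let $K=rb$, and let $Q$ be the least power of $q$ with $Q\ge\max\{n,b+1\}$. Choose distinct $\alpha_1,\dots,\alpha_n\in\F_Q$. It suffices to treat $m=m_0$. For larger $m$, we encode groups of $m_0$ rows independently and stack their $j$th sub-tasks.

\noindent\emph{Encoding:} Fix a basis of $\mathbb K$ over $\F_q$, and view each column of $A$ as a vector $\mathbf a\in\mathbb K^K$. For this column and $1\le j\le b$, form
\[
f_j(y)=\sum_{l=0}^{z-1}R_{j,l}\,y^l+y^z\sum_{l=0}^{N-1}v_{j,l}\,y^l .
\]
Here the $v_{j,l}$ are the entries of $\mathbf v_j$, and the $R_{j,l}$ are fresh uniform keys in $\mathbb K$. The corresponding column of the $j$th sub-task of worker $i$ is $f_j(\alpha_i)$, written over $\F_q$.

A $z\times z$ Vandermonde matrix is invertible, so any $z$ shares are uniform conditionally on $A$. This proves privacy. The same $\F_q$-linear map is applied to every column and its keys. Hence the vectors $S_i\x$ form an encoding of $A\x$, and it is enough to decode one column.

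\noindent\emph{Decoding:} Suppose that $d_j>z$ workers have returned sub-task $j$. The Master then knows $f_j$ modulo a polynomial of degree $d_j$ over $\F_Q$. The coefficients of $y^z,\dots,y^{d_j-1}$ in the remainder do not involve the keys. They equal $\mathbf v_jB_j$ for an $N\times(d_j-z)$ matrix $B_j$ over $\F_Q$ whose first $d_j-z$ rows form the identity.

Let $w_1\ge\dots\ge w_n$ be the numbers of sub-tasks returned by the workers. Then $\sum_j\max\{d_j-z,0\}=\sum_{i>z}w_i$. So the Master can decode whenever
\begin{equation}\label{eq:dec}
\sum_{i>z}w_i\ge K.
\end{equation}
In particular, any $k$ complete shares determine $A$.

\noindent\emph{Waiting time:} Put $\varepsilon=(n-k+1)/b$ and $u_i=\min\{b,K\Topt/X_{(i)}\}$. The $u_i$ are nonincreasing and $\sum_{i>z}u_i=K$. Therefore $\sum_{i\ge k}u_i\ge K-(r-1)b=b$, which gives $\varepsilon u_k\ge1$.

At time $(1+\varepsilon)\Topt$ we have $w_i\ge\min\{b,\lfloor(1+\varepsilon)u_i\rfloor\}$. Thus $w_i\ge u_i$ for $z<i\le k$. If $w_k=b$, then \eqref{eq:dec} holds. Otherwise $w_i<b$ for all $i\ge k$, and
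\[
\sum_{i\ge k}w_i\ge(1+\varepsilon)\sum_{i\ge k}u_i-(n-k+1)\ge\sum_{i\ge k}u_i.
\]
So \eqref{eq:dec} holds in this case too. This proves Proposition~\ref{prop:red}.

\section{Bounds on the Minimum Mean Waiting Time for All $(n,k,z)$ Systems}\label{sec:opt}

We now prove Theorem~\ref{thm:opt}. Multiplying all times by $\lambda$ replaces $(\lambda,c)$ by $(1,\lambda c)$, so we take $\lambda=1$ in all remaining proofs.

Let $(\Gamma(s))_{s\ge0}$ be the standard gamma process. It has independent stationary increments, and $\Gamma(s)$ has the gamma distribution with shape $s$ and scale one. We use two standard facts:
\begin{itemize}
\item $\E[1/\Gamma(s)]=1/(s-1)$ for $s>1$.
\item For $0<s\le t$, the ratio $\Gamma(s)/\Gamma(t)\in[0,1]$ has mean $s/t$ and is independent of $(\Gamma(t'))_{t'\ge t}$.
\end{itemize}

\begin{lemma}[Comparison with the gamma process]\label{lem:gamma}
Let $a>0$ and $\nu_d=c+\sum_{j\le d}\min\{a_j,a\}$. The vector $X=(X_{(d)})_{d\le n}$ can be coupled with a vector $(Z_d)_{d\le n}$, distributed as $(a\Gamma(\nu_d/a))_{d\le n}$, so that $\E[Z_d\mid X]\le X_{(d)}$ for all $d$. Consequently,
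\begin{equation}\label{eq:inv}
\E[1/X_{(d)}]\le1/\mu_{d-1},\qquad 1\le d\le n.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Take independent gamma processes $\Gamma_0,\dots,\Gamma_n$. Use $E_j=\Gamma_j(1)$ in \eqref{eq:renyi}, and set
\[
Z_d=a\Gamma_0(c/a)+a\sum_{j=1}^d\Gamma_j\big(\min\{a_j/a,1\}\big).
\]
This vector has the required law. Conditioning on $X$ is the same as conditioning on the $E_j$, so
\[
\E[Z_d\mid X]=c+\sum_{j\le d}\min\{a_j,a\}E_j\le X_{(d)}.
\]
For \eqref{eq:inv} we may assume $\mu_{d-1}>0$. Take $a=a_d$. The $a_j$ increase, so $\nu_d=\mu_d$. The conditional Jensen inequality gives $\E[1/X_{(d)}]\le\E[1/Z_d]=1/(\mu_d-a_d)=1/\mu_{d-1}$.
\end{IEEEproof}

\subsection{Proof of the upper bound}

The bound $\E[\Tsc]\le U$ follows from the concavity of $\Tsc$ in the order statistics. That argument does not apply to $\Topt$, because of the maximum in \eqref{eq:Theta}. We instead bound the integral of $\Theta$ from both sides, and then recover $\Theta(r)$ by convexity in $u$.

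\begin{lemma}\label{lem:int}
For $0\le u\le N$,
\[
\int_0^u\theta(v)\,dv-\theta(u)\le\E\int_0^u\Theta(v)\,dv\le\int_0^u\theta(v)\,dv.
\]
\end{lemma}

\begin{IEEEproof}
For $s\ge0$ and $x>0$, define
\begin{equation}\label{eq:psi}
\psi(s,x)=\int_0^s\min\{t/x,1\}\,dt=\max_{0\le y\le1}\Big(sy-\frac{xy^2}2\Big).
\end{equation}
This is a scaled form of Huber's function \cite{Huber}. The maximum is attained at $y=\min\{s/x,1\}$. Since $\Theta_\xi$ is the inverse of $G_\xi$,
\begin{equation}\label{eq:young}
\int_0^u\Theta_\xi(v)\,dv=\max_{s\ge0}\Big(us-\sum_{i>z}\psi(s,\xi_i)\Big),
\end{equation}
and this maximum is attained at $s=\Theta_\xi(u)$.

Put $y_i=\min\{\theta(u)/\mu_i,1\}$, so that $\sum_{i>z}y_i=u$. Using $y=y_i$ in \eqref{eq:psi}, we obtain from \eqref{eq:young}
\[
\int_0^u\Theta_\xi(v)\,dv\le\frac12\sum_{i>z}y_i^2\,\xi_i,
\]
with equality for $\xi=\mu$. The right side is linear in $\xi$. Taking $\xi_i=X_{(i)}$ and averaging proves the upper bound.

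For the lower bound, use $s=\theta(u)$ in \eqref{eq:young}. By its integral form, $\psi(s,x)$ is a concave nondecreasing function of $1/x$. Jensen's inequality and \eqref{eq:inv} give $\E[\psi(s,X_{(i)})]\le\psi(s,\mu_{i-1})$ for $i\ge z+2$. For $i=z+1$ we use $\psi\le s$. Since $\psi\ge0$, it follows that
\[
\E\int_0^u\Theta(v)\,dv\ge us-s-\sum_{i>z}\psi(s,\mu_i)=\int_0^u\theta(v)\,dv-\theta(u).
\]
\end{IEEEproof}

Let $0<h\le\Delta$, so that $[r-h,r+h]\subseteq[0,N]$. We use the convexity of $\Theta$, then Lemma~\ref{lem:int} at $r+h$ and at $r-h$, and then the convexity of $\theta$:
\begin{align*}
2h\,\E[\Theta(r)]&\le\E\int_{r-h}^{r+h}\Theta(v)\,dv
\le\int_{r-h}^{r+h}\theta(v)\,dv+\theta(r-h)\\
&\le h\,\theta(r+h)+(h+1)\,\theta(r-h).
\end{align*}
Dividing by $2hr$ gives \eqref{eq:ub}.

\subsection{Proof of the lower bound}

Fix $p$ with $z\le p<k$. By \eqref{eq:Theta}, Jensen's inequality and \eqref{eq:inv},
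\[
r\,\E[\Topt]\ge\E\bigg[\frac{k-p}{\sum_{i>p}1/X_{(i)}}\bigg]
\ge\frac{k-p}{\sum_{i>p}\E[1/X_{(i)}]}\ge\frac{k-p}{\sum_{i=p}^{n-1}1/\mu_i}.
\]
Maximizing over $p$ gives \eqref{eq:lb}.

\subsection{Tightness of the bounds}

We need an estimate on the growth of $\theta$ that does not depend on $c$.

\begin{lemma}\label{lem:reg}
The function $(N-u)\,\theta(u)/u^2$ is nonincreasing on $(0,N)$.
\end{lemma}

\begin{IEEEproof}
The function $\theta$ is continuous and piecewise linear. Consider $u$ such that $s=\theta(u)$ is none of the $\mu_i$. Let $j$ be the number of indices $i>z$ with $\mu_i<s$, and put
\[
p=z+j,\qquad w=u-j=s\sum_{i>p}\frac1{\mu_i}.
\]
Then $\theta'(u)/\theta(u)=1/w$. We must show that $1/w\le2/u+1/(N-u)$, which rearranges to
\begin{equation}\label{eq:need}
Nw\ge j(N-u).
\end{equation}
This is clear for $j=0$. Let $j\ge1$, so that $s>\mu_p$. We have
\[
\sum_{i>p}(\mu_i-\mu_p)=\sum_{l>p}(n-l+1)a_l=n-p.
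\]
So the average of $\mu_{p+1},\dots,\mu_n$ is $\mu_p+1<s+1$. The inequality between arithmetic and harmonic means gives $w\ge(n-p)s/(s+1)$. Equivalently,
\[
w\ge s(n-p-w)=s(N-u).
\]
Finally, $a_l\ge1/N$ for $l>z$, so $s>\mu_p\ge j/N$. This proves \eqref{eq:need}.
\end{IEEEproof}

The lower bound in \eqref{eq:rel} is trivial for $r=1$, so let $r\ge2$. For $p>z$, the term with index $p$ in the maximum in \eqref{eq:lb} is at least the term with index $p-1$ in formula \eqref{eq:Theta} for $\theta(r-1)$. With Lemma~\ref{lem:reg}, this gives
\[
rL\ge\theta(r-1)\ge\Big(1-\frac1r\Big)^2\frac{n-k}{n-k+1}\,\theta(r)\ge\Big(1-\frac3\Delta\Big)\theta(r).
\]

For the upper bound, with any $r\ge1$, take $h=\sqrt\Delta/2$ and $\eta=h/\Delta\le1/2$. By Lemma~\ref{lem:reg},
\[
\theta(r+h)\le\frac{(1+\eta)^2}{1-\eta}\,\theta(r)\le(1+7\eta)\,\theta(r).
\]
Since $\theta(r-h)\le\theta(r)$, inequality \eqref{eq:ub} gives $\E[\Topt]\le\big(1+\frac{11}{4\sqrt\Delta}\big)V$. This proves \eqref{eq:rel}.

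Now let $r\to\infty$. By passing to subsequences, we may assume that $n-k$ either tends to infinity or is constant. In the first case \eqref{eq:rel} gives $\E[\Topt]/V\to1$.

For the second case, note that $G_\xi(\xi_k)\ge r$, so $\Theta_\xi(r)\le\xi_k$. Also $L\le V$, because the $\mu_i$ increase. Hence both $V$ and $\E[\Topt]$ lie in $[L,\mu_k/r]$. Fix an integer $D\ge1$ and use $p=k-D$ in \eqref{eq:lb}, which is allowed once $r\ge D$. Since $\mu_k-\mu_{k-D}\le D$,
\begin{equation}\label{eq:few}
\frac{rL}{\mu_k}\ge\frac{D}{n-k+D}\cdot\frac{\mu_{k-D}}{\mu_k}
\ge\frac{D}{n-k+D}\Big(1-\frac{D}{H_n-H_{n-k}}\Big).
\end{equation}
Letting $r\to\infty$ and then $D\to\infty$ shows that $rL/\mu_k\to1$. This completes the proof of Theorem~\ref{thm:opt}.

\section{A Matching Lower Bound for Staircase Codes}\label{sec:sc}

The constant $\kappa_r$ has the following interpretation, proved in the Appendix.

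\begin{lemma}\label{lem:kappa}
We have $\kappa_r=\E[\inf_{j\ge r}\Gamma(j)/j]$, where $j$ runs over the integers. Moreover, $\kappa_r\ge1/2$ and $1-\kappa_r\le\sqrt{2/(\pi r)}$, and $1-\kappa_r\sim\sqrt{2/(\pi r)}$ as $r\to\infty$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:sc}]
The upper bound, due to \cite{BPR}, holds because the mean of a minimum is at most the minimum of the means.

For the lower bound, apply Lemma~\ref{lem:gamma} with $a=\max\{U,a_k\}$. We first show by induction that
\begin{equation}\label{eq:nu}
\nu_d\ge rU+(d-k)a,\qquad k\le d\le n.
\end{equation}
For $d=k$ we have $\nu_k=\mu_k\ge rU$. Let $d>k$. If $a_d\ge a$, then $\nu_d=\nu_{d-1}+a$ and the induction hypothesis applies. If $a_d<a$, then $a_k<a$, so $a=U$. In that case $\nu_d=\mu_d\ge(d-z)U=rU+(d-k)a$.

By Lemma~\ref{lem:gamma},
\[
\Tsc\ge\min_{k\le d\le n}\frac{\E[Z_d\mid X]}{d-z}\ge\E\Big[\min_{k\le d\le n}\frac{Z_d}{d-z}\,\Big|\,X\Big].
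\]
Put $\sigma=U/a\in(0,1]$. The gamma process is nondecreasing, so \eqref{eq:nu} gives
\begin{equation}\label{eq:mid}
\E[\Tsc]\ge a\,\E\Big[\inf_{j\ge0}\frac{\Gamma(\sigma r+j)}{r+j}\Big],
\end{equation}
where $j$ runs over the integers.

Let $B=\Gamma(\sigma r)/\Gamma(r)$. The increments of $\Gamma$ are independent and stationary. Hence the sequence $(\Gamma(\sigma r+j))_{j\ge0}$ has the same law as the sequence
\[
B\,\Gamma(r)+\big(\Gamma(r+j)-\Gamma(r)\big),\qquad j\ge0.
\]
Since $B\le1$, its $j$th term is at least $B\,\Gamma(r+j)$. The variable $B$ has mean $\sigma$ and is independent of $(\Gamma(r+j))_{j\ge0}$. By Lemma~\ref{lem:kappa}, the right side of \eqref{eq:mid} is therefore at least $a\sigma\kappa_r=\kappa_rU$. This proves \eqref{eq:sc}.

It remains to prove \eqref{eq:sharp}. Let $c=0$. Then $\mu_d\ge d/n$, so $nU\ge1$. Fix $D\ge k$. For $k\le d\le D\le n$ we have $X_{(d)}\le(E_1+\dots+E_d)/(n-D+1)$ and $d/(d-z)\le k/r$. Thus
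\[
\frac{\E[\Tsc]}U\le\frac n{n-D+1}\cdot\frac kr\cdot\E\Big[\min_{k\le d\le D}\frac{\Gamma(d)}d\Big].
\]
Let $n\to\infty$ and then $D\to\infty$. Dominated convergence gives \eqref{eq:sharp}. The last assertion follows from $k/r=1+z/r$ and Lemma~\ref{lem:kappa}.
\end{IEEEproof}

\section{Staircase Codes Versus the Optimum}\label{sec:gap}

We prove the three parts of Theorem~\ref{thm:gap} in order, and then compare Theorem~\ref{thm:sc} with the earlier lower bound.

\subsection{Fixed rate}

Here $r\to\infty$. By Theorems~\ref{thm:opt} and~\ref{thm:sc}, it suffices to find the limits of $nU$ and $nV$.

We have $\mu_{\lceil vn\rceil}\to\phi(v)$ uniformly on compact subsets of $[0,1)$. For $d\ge(1-\eta)n$, we have $n\mu_d/(d-z)\ge\mu_{\lceil(1-\eta)n\rceil}\to\phi(1-\eta)$. This limit exceeds $\tau_{\mathrm{SC}}$ for small $\eta>0$, so these indices can be ignored. Hence $nU\to\tau_{\mathrm{SC}}$.

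By dominated convergence, $G_\mu(s)/n\to\int_\zeta^1\min\{s/\phi(v),1\}\,dv$ for every $s\ge0$. The limit is continuous and strictly increasing in $s$, with range $[0,1-\zeta)$. So \eqref{eq:sstar} has a unique solution, $\theta(r)\to s_*$, and $nV\to\tau_{\mathrm{OPT}}$.

Let $v_0<1$ attain the minimum that defines $\tau_{\mathrm{SC}}$, and put $s_0=(\rho-\zeta)\tau_{\mathrm{SC}}$. For $\zeta<v\le v_0$,
\[
\min\{s_0/\phi(v),1\}\ge\frac{\rho-\zeta}{v_0-\zeta}.
\]
The integral of the left side over $[\zeta,v_0]$ is thus at least $\rho-\zeta$, and its integral over $[v_0,1)$ is positive. Hence $s_*<s_0$, that is, $\tau_{\mathrm{OPT}}<\tau_{\mathrm{SC}}$.

Let $c=\zeta=0$. Then $\phi(v)/v$ is increasing, so $\tau_{\mathrm{SC}}=\phi(\rho)/\rho\to1$ as $\rho\to0$. Equation \eqref{eq:sstar} becomes
\[
\rho=1-e^{-s_*}+s_*\int_{s_*}^\infty\frac{e^{-x}}x\,dx.
\]
As $\rho\to0$, we get $s_*\to0$ and $\rho\sim s_*\ln(1/s_*)$. Therefore $1/\tau_{\mathrm{OPT}}=\rho/s_*\sim\ln(1/s_*)\sim\ln(1/\rho)$.

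\subsection{Fixed number of stragglers}

We have $\Topt\le\Tsc$, because $G\big(rX_{(d)}/(d-z)\big)\ge r$ for every $d\ge k$. Hence
\[
L\le\E[\Topt]\le\E[\Tsc]\le\E[\Tss]=\mu_k/r.
\]
By \eqref{eq:few}, the ratio of the two ends tends to one.

\subsection{Worst case}

Let $z\ge1$, so that $k\ge2$. Since $a_k\le2a_{k-1}$, we have $\mu_k\le3\mu_{k-1}$. Let $p$ be the least index with $p\ge z$ and $\mu_p\ge\mu_k/3$. Then $p<k$. We have $\mu_i\ge rU/3$ for $p\le i<k$, and $\mu_i\ge(i-z)U$ for $i\ge k$. Hence
\[
\sum_{i=p}^{n-1}\frac1{\mu_i}\le\frac{3(k-p)+1+r\ln(N/r)}{rU},
\qquad\text{so}\qquad
\frac UL\le4+\frac r{k-p}\ln\frac Nr.
\]
If $p=z$, the last term is $\ln(N/r)$. Otherwise $\mu_{p-1}<\mu_k/3$, and
\[
\frac{2(k-p)}{N-r}\ge(k-p+1)a_k\ge\mu_k-\mu_{p-1}\ge\frac23\mu_k\ge\frac{2r}{3N}.
\]
Since $\ln(N/r)\le(N-r)/r$, this gives
\[
\frac r{k-p}\ln\frac Nr\le\frac{3N}{N-r}\ln\frac Nr\le3+3\ln\frac Nr.
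\]
In both cases $\E[\Tsc]/\E[\Topt]\le U/L\le7+3\ln(N/r)$. This completes the proof of Theorem~\ref{thm:gap}.

\subsection{Comparison with the earlier lower bound}

The lower bound on $\E[\Tsc]$ in \cite[Theorem~1]{BPR} can be written, for $\lambda=1$, as
\[
\frac c{n-z}+\max_{k\le d\le n}\int_0^\infty\Pr\{X_{(k)}-c>(d-z)t\}\,e^{-(n-d)(n-d+1)t/2}\,dt.
\]
The integral is at most $(\mu_k-c)/(d-z)$. It is also at most $2n^{-4/3}$ when $n-d\ge n^{2/3}$. At a fixed rate, $n$ times this bound therefore has limit superior at most $\phi(\rho)/(1-\zeta)$, which is strictly below $\tau_{\mathrm{SC}}$. For the third row of Table~\ref{tab:lim}, this value is $1.693$, whereas $n\kappa_rU$ tends to the true limit $3.146$. For a fixed system with large $\lambda c$, the earlier bound can still be the larger of the two.

\section{Conclusion and Open Problems}\label{sec:conc}

In the shifted exponential model of \cite{BPR}, as $k-z\to\infty$, the mean waiting time of Staircase codes is asymptotic to $U$. The infimum over all codes with the same storage, and over all matrix sizes, is asymptotic to $V$. At a fixed rate the two differ by a factor greater than one, which can grow logarithmically as the rate decreases. With a fixed number of stragglers, classical secret sharing is already asymptotically optimal.

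We have not determined whether the term $3/\sqrt\Delta$ in \eqref{eq:rel} can be replaced by $O(1/\Delta)$, nor the exact best constant in \eqref{eq:sc} for a given $z\ge1$. The model also ignores decoding time and the overhead of each sub-task. The code of Section~\ref{sec:codes} works in a large extension field, so including these costs could change the comparison in practice.

\appendices
\section{Proof of Lemma~\ref{lem:kappa}}

We use the following form of the ballot theorem.

\begin{theorem*}[Tak\'acs \cite{Takacs}]
Let $Y_1,Y_2,\dots$ be independent, identically distributed, nonnegative integer random variables with mean $t<1$. Then $\Pr\{Y_1+\dots+Y_i<i\text{ for all }i\ge1\}=1-t$.
\end{theorem*}

The points $\Gamma(1),\Gamma(2),\dots$ are the arrival times of a Poisson process $\Pi$ of rate one. Fix $0<t<1$. Let $J$ be the largest integer $j\ge0$ with $\Gamma(j)\le tj$, or equivalently with $\Pi(tj)\ge j$. It is finite almost surely, because $\Gamma(j)/j\to1$.

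If $J=j$, then $j\le\Pi(tj)\le\Pi(t(j+1))\le j$. So $J=j$ holds exactly when $\Pi(tj)=j$ and $\Pi(t(j+i))-\Pi(tj)<i$ for all $i\ge1$. By independence of the increments and the ballot theorem,
\[
\Pr\{J=j\}=(1-t)\,e^{-tj}\frac{(tj)^j}{j!}.
\]
Almost surely, $\inf_{j\ge r}\Gamma(j)/j$ is at most one, and it exceeds $t$ exactly when $J<r$. Integrating over $t\in(0,1)$ shows that its mean is \eqref{eq:kappa}.

Let $I_j$ be the $j$th summand in \eqref{eq:kappa}. The same integration gives $\sum_{j\ge0}I_j=1$. Also $I_0=1/2$, so $\kappa_r\ge1/2$.

For $j\ge1$ put $g(t)=(te^{1-t})^j$. Then $tg'(t)=j(1-t)g(t)$, and integration by parts gives
\[
I_j=\frac{j^je^{-j}}{j!}\cdot\frac1j\Big(1-\int_0^1g(t)\,dt\Big).
\]
Since $g(t)\ge t^j$ on $[0,1]$ and $j!\ge\sqrt{2\pi j}\,j^je^{-j}$,
\[
I_j\le\frac1{\sqrt{2\pi j}\,(j+1)}\le\sqrt{\frac2\pi}\Big(\frac1{\sqrt j}-\frac1{\sqrt{j+1}}\Big).
\]
Summing over $j\ge r$ gives $1-\kappa_r\le\sqrt{2/(\pi r)}$.

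Finally, $\int_0^1g(t)\,dt\to0$ as $j\to\infty$, by dominated convergence. Stirling's formula then gives $I_j\sim(2\pi)^{-1/2}j^{-3/2}$. Hence $1-\kappa_r\sim\sqrt{2/(\pi r)}$.\hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{Shamir} A.~Shamir, ``How to share a secret,'' \emph{Commun. ACM}, vol.~22, no.~11, pp.~612--613, 1979.

\bibitem{MS} R.~J. McEliece and D.~V. Sarwate, ``On sharing secrets and Reed--Solomon codes,'' \emph{Commun. ACM}, vol.~24, no.~9, pp.~583--584, 1981.

\bibitem{BR} R.~Bitar and S.~El~Rouayheb, ``Staircase codes for secret sharing with optimal communication and read overheads,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~2, 2018.

\bibitem{BPR} R.~Bitar, P.~Parag, and S.~El~Rouayheb, ``Minimizing latency for secure coded computing using secret sharing via Staircase codes,'' arXiv:1802.02640, 2018; also \emph{IEEE Trans. Commun.}, vol.~68, no.~8, pp.~4609--4619, 2020. Statements are cited from the 2018 version.

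\bibitem{Lee} K.~Lee, M.~Lam, R.~Pedarsani, D.~Papailiopoulos, and K.~Ramchandran, ``Speeding up distributed machine learning using codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~3, 2018.

\bibitem{Kiani} S.~Kiani, N.~Ferdinand, and S.~C. Draper, ``Exploitation of stragglers in coded computation,'' arXiv:1806.10253, 2018.

\bibitem{Mallick} A.~Mallick, M.~Chaudhari, U.~Sheth, G.~Palanikumar, and G.~Joshi, ``Rateless codes for near-perfect load balancing in distributed matrix-vector multiplication,'' \emph{Proc. ACM Meas. Anal. Comput. Syst.}, vol.~3, no.~3, 2019.

\bibitem{RTV} A.~Ramamoorthy, L.~Tang, and P.~O. Vontobel, ``Universally decodable matrices for distributed matrix-vector multiplication,'' arXiv:1901.10674, 2019.

\bibitem{HGG} B.~Has{\i}rc{\i}o\u{g}lu, J.~G\'omez-Vilardeb\'o, and D.~G\"und\"uz, ``Bivariate polynomial codes for secure distributed matrix multiplication,'' arXiv:2106.07731, 2021.

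\bibitem{Schlegel} R.~Schlegel, S.~Kumar, E.~Rosnes, and A.~Graell~i~Amat, ``Privacy-preserving coded mobile edge computing for low-latency distributed inference,'' arXiv:2110.03545, 2021.

\bibitem{HLKB} W.~Huang, M.~Langberg, J.~Kliewer, and J.~Bruck, ``Communication efficient secret sharing,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~12, 2016.

\bibitem{PRAC} R.~Bitar, Y.~Xing, Y.~Keshtkarjahromi, V.~Dasari, S.~El~Rouayheb, and H.~Seferoglu, ``Private and rateless adaptive coded matrix-vector multiplication,'' arXiv:1909.12611, 2019.

\bibitem{MP} U.~Mart\'inez-Pe\~nas, ``Skew and linearized Reed--Solomon codes and maximum sum rank distance codes over any division ring,'' \emph{J. Algebra}, vol.~504, pp.~587--612, 2018.

\bibitem{MPK} U.~Mart\'inez-Pe\~nas and F.~R. Kschischang, ``Universal and dynamic locally repairable codes with maximal recoverability via sum-rank codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~12, 2019; arXiv:1809.11158.

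\bibitem{Renyi} A.~R\'enyi, ``On the theory of order statistics,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol.~4, pp.~191--231, 1953.

\bibitem{BDHP} M.~E. Bock, P.~Diaconis, F.~W. Huffer, and M.~D. Perlman, ``Inequalities for linear combinations of gamma random variables,'' \emph{Canad. J. Statist.}, vol.~15, no.~4, pp.~387--395, 1987.

\bibitem{Huber} P.~J. Huber, ``Robust estimation of a location parameter,'' \emph{Ann. Math. Statist.}, vol.~35, no.~1, pp.~73--101, 1964.

\bibitem{Takacs} L.~Tak\'acs, \emph{Combinatorial Methods in the Theory of Stochastic Processes}. New York: Wiley, 1967.

\end{thebibliography}

\end{document}
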